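# Continuity of solution maps of parametric quasiequilibrium problems with nonunique solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider parametric vector quasiequilibrium problems in locally convex spaces under continuity, compactness and convexity assumptions, without monotonicity or uniqueness of solutions. The solution map is shown to be continuous at a reference parameter if the reference solutions are feasible for one another and the bifunction and the constraints satisfy one-sided persistence conditions along the flat segments joining them. For pseudomonotone bifunctions on open sets, and for solution-independent constraints in Hilbert spaces, each persistence condition is also necessary for continuity in all problems satisfying the other. We deduce a characterization of the continuous operators on open convex subsets of $\mathbb R^n$ whose variational inequalities over all polyhedra have solution maps lower semicontinuous in the right-hand side. Applications to traffic networks with elastic demands are given.

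**Keywords** Parametric vector quasiequilibrium problems · Solution maps · Lower semicontinuity · Continuity · Nonunique solutions · Generalized pseudomonotonicity · Traffic networks

**Mathematics Subject Classification** 90C31 · 49J40 · 49K40

## 1 Introduction

Let $X$ be a real locally convex Hausdorff space, $A\subseteq X$ a nonempty convex set, $Y$ a topological vector space and $\Lambda$ a topological space with a reference point $\lambda_0$. Given $K:A\times\Lambda\to2^A$, $\Gamma:A\times\Lambda\to2^Y$ and $f:A\times A\times\Lambda\to Y$, we study the problem

(QEP) Find $\bar x\in K(\bar x,\lambda)$ such that $f(\bar x,y,\lambda)\in\Gamma(\bar x,\lambda)$ for all $y\in K(\bar x,\lambda)$.

Its solution set is $S(\lambda)$, and $E(\lambda)=\{x\in A\mid x\in K(x,\lambda)\}$.

Anh and Khanh [3, Theorems 4.1 and 4.2] proved that $S$ is continuous at $\lambda_0$ under generalized monotonicity and strictness conditions. These conditions force $S(\lambda_0)$ to be a singleton. Their lower semicontinuity result [3, Theorem 3.1] allows several solutions, but it needs a point $x$ with $f(x,x,\lambda)\in\operatorname{int}\Gamma(x,\lambda)$. No such point exists for variational inequalities or traffic problems.

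Several other approaches are available. The scalarization results [7,8,11] treat constraints independent of $x$, and use strict monotonicity to make each scalar problem uniquely solvable. Han and Huang [13] obtain lower semicontinuity of $E$ when $K(\cdot,\lambda_0)$ has a rotund graph. The gap function criteria [2,21] are necessary and sufficient, but they are expressed through the perturbed solution sets. For variational inequalities with nonunique solutions, Robinson [17] showed that, in the monotone affine case, cocoercivity characterizes Lipschitz dependence on polyhedral constraints. Han and Pang [12] study continuous selections of solutions.

The closest idea to ours comes from approximation theory. Brown [5] characterized lower semicontinuity of the metric projections onto all subspaces of a finite-dimensional normed space by his property (P): if $\|x+z\|\le\|x\|$, then $\|x'+tz\|\le\|x'\|$ for some $t>0$ and all $x'$ near $x$. Wegmann [20] introduced a corresponding property of convex sets. Our persistence conditions are modelled on these. However, (QEP) has no objective function and its feasible set moves with the unknown, so moving a solution in a non-worsening direction need not give another solution. We use a fixed point argument instead.

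Under assumptions (A1) and (A2) of Sect. 2, our main result, Theorem 4.1, extends the continuity theorems of [3] to nonunique solutions. It requires mutual feasibility of the reference solutions and persistence, but neither monotonicity nor a solvability assumption. Section 3 contains the lower semicontinuity theorem behind it. Section 4 proves it, together with converses for pseudomonotone bifunctions on open sets and for solution-independent constraints in Hilbert spaces. In Sect. 5 we obtain a lower semicontinuity counterpart of Robinson's characterization for arbitrary continuous operators on open convex subsets of $\mathbb R^n$, and we treat traffic networks.

A set-valued map $Q$ is upper semicontinuous (usc) at $\lambda_0$ if each open set containing $Q(\lambda_0)$ contains $Q(\lambda)$ for $\lambda$ near $\lambda_0$. It is lower semicontinuous (lsc) at $\lambda_0$ if each open set meeting $Q(\lambda_0)$ meets $Q(\lambda)$ for $\lambda$ near $\lambda_0$, and continuous if it is both usc and lsc. It is Hausdorff continuous at $\lambda_0$ if, for each neighborhood $B$ of $0$, one has $Q(\lambda)\subseteq Q(\lambda_0)+B$ and $Q(\lambda_0)\subseteq Q(\lambda)+B$ for $\lambda$ near $\lambda_0$.

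We use two classical theorems [1]. By Berge's theorem, the minimizers of a continuous function over a continuous map with nonempty compact values form a usc map with nonempty compact values. By the Kakutani–Fan–Glicksberg theorem, a usc map of a nonempty compact convex subset of $X$ into itself, with nonempty compact convex values, has a fixed point.

## 2 Upper semicontinuity and persistence

We suppose that $\Gamma=\Gamma_1\cup\dots\cup\Gamma_m$, where each $\Gamma_i$ has closed values. The setting of [3] corresponds to $m=1$, and we then omit the index. Put
$$P_i(x,\lambda)=\{y\in A\mid f(x,y,\lambda)\notin\Gamma_i(x,\lambda)\},\qquad R_i(x,\lambda)=\{y\in A\mid f(x,y,\lambda)\notin\operatorname{int}\Gamma_i(x,\lambda)\}.$$
A point $x\in E(\lambda)$ is a solution exactly when $K(x,\lambda)\cap\bigcap_iP_i(x,\lambda)=\emptyset$. Our basic assumptions are the following.

**(A1)** $K$ is lsc on $A\times\Lambda$ with nonempty compact convex values, and $E$ is usc at $\lambda_0$. For each $\lambda$, the map $K(\cdot,\lambda)$ is usc and $K(A,\lambda)$ lies in a compact convex set $A_\lambda\subseteq A$.

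**(A2)** For each $i$:

(i) the set $\{(x,y,\lambda)\mid f(x,y,\lambda)\in\Gamma_i(x,\lambda)\}$ is closed in $A\times A\times\Lambda$;

(ii) $f(x,x,\lambda)\in\operatorname{bd}\Gamma_i(x,\lambda)$, that is, $x\in R_i(x,\lambda)\setminus P_i(x,\lambda)$, for all $x,\lambda$;

(iii) if $y\in R_i(x,\lambda)$, $y'\in P_i(x,\lambda)$ and $0<t<1$, then $(1-t)y+ty'\in P_i(x,\lambda)$.

Assumption (A1) holds if $K$ is continuous with nonempty compact convex values and either $A$ is compact or $K$ does not depend on $x$. Condition (A2)(iii) is a generalized concavity condition of the type used in [3, Theorem 2.3]. By induction, it shows that a convex combination of points of $R_i(x,\lambda)$ lies in $P_i(x,\lambda)$ whenever some point of $P_i(x,\lambda)$ has positive weight.

For example, let $Y=\mathbb R^m$ and $\Gamma_i=\{v\mid v_i\ge0\}$, so that (QEP) is the weak vector problem. Then (A2) holds if each component of $f$ is upper semicontinuous, convex in $y$ and zero for $y=x$.

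**Lemma 2.1** *Assume* (A1) *and* (A2).

(a) *Let $I\subseteq\{1,\dots,m\}$, and let $y\in K(x,\lambda)$ belong to $P_i(x,\lambda)$ for all $i\in I$. Then there is a closed convex set $C$ such that $C\cap K(x',\lambda')\ne\emptyset$ and $C\cap A\subseteq P_i(x',\lambda')$ for all $i\in I$ and all $(x',\lambda')$ near $(x,\lambda)$.*

(b) *The sets $E(\lambda)$ and $S(\lambda)$ are compact, and $S$ is usc at $\lambda_0$.*

*Proof* (a) By (A2)(i) and the lower semicontinuity of $K$, a small closed convex neighborhood $C$ of $y$ has these properties.

(b) Since $K(\cdot,\lambda)$ has a closed graph, $E(\lambda)$ is closed in $A_\lambda$. By (a), $S(\lambda)$ is closed in $E(\lambda)$. Let $O\supseteq S(\lambda_0)$ be open. By (a) and compactness, $E(\lambda_0)\setminus O$ has an open neighborhood $O'$ missing $S(\lambda)$ for $\lambda$ near $\lambda_0$. As $E(\lambda)\subseteq O\cup O'$ for $\lambda$ near $\lambda_0$, we get $S(\lambda)\subseteq O$. □

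The upper semicontinuity in (b) is [3, Theorem 2.2] in our setting. For lower semicontinuity we need two further notions.

**Definition 2.1** For $x,y\in A$, write $y\succeq_i x$ if $f(y,w,\lambda_0)\in\Gamma_i(y,\lambda_0)$ for all $w\in[x,y]$. An ordered pair $(x,y)$ of distinct points is *$i$-flat* if $y\succeq_i x$ and $f(x,y,\lambda_0)\in\Gamma_i(x,\lambda_0)$. It is *flat* if it is $i$-flat for some $i$.

**Definition 2.2** Let $x\ne y$ be points of $A$.

(i) $f$ is *persistent at $(x,y)$* if, for each $i$ such that $(x,y)$ is $i$-flat, there are $\tau\in(0,1)$ and a neighborhood $W$ of $(x,\lambda_0)$ in $A\times\Lambda$ with
$$x'+t(y-x)\in R_i(x',\lambda)\quad\text{whenever }(x',\lambda)\in W,\ 0<t\le\tau,\ x'+t(y-x)\in A .$$

(ii) $K$ is *persistent at $(x,y)$* if there are $\tau\in(0,1)$ and a neighborhood $W$ of $(x,\lambda_0)$ with
$$x'+\tau(y-x)\in K(x',\lambda)\quad\text{whenever }(x',\lambda)\in W,\ x'\in E(\lambda).$$

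We call $f$ *persistent* if it is persistent at all pairs. We call $K$ *persistent* if it is persistent at all pairs with $x,y\in K(x,\lambda_0)$.

When $K$ has convex values, $\tau$ may be decreased in both conditions. Neither condition involves the perturbed solution sets.

**Lemma 2.2** *Let $K(x,\lambda)=\{y\in X\mid \ell_k(y)\le\beta_k(x,\lambda),\ k=1,\dots,p\}$, with $\ell_k\in X^*$ and $\beta_k$ continuous. Then $K$ is persistent.*

*Proof* Let $x,y\in K(x,\lambda_0)$ and take $\tau=1/2$. If $\ell_k(y-x)\le0$, the $k$th constraint passes from $x'$ to $x'+\tau(y-x)$. Otherwise $\ell_k(x+\tau(y-x))<\ell_k(y)\le\beta_k(x,\lambda_0)$, and so $\ell_k(x'+\tau(y-x))<\beta_k(x',\lambda)$ near $(x,\lambda_0)$. □

## 3 Lower semicontinuity of solution maps

We first prove an existence result which also locates a solution. Fix $\lambda$. A *patch* is a pair $(V,I)$, with $V\subseteq X$ open and $\emptyset\ne I\subseteq\{1,\dots,m\}$, equipped with one of the following.

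- *First kind:* a vector $d$ such that $x+d\in K(x,\lambda)\cap R_i(x,\lambda)$ for all $x\in V\cap E(\lambda)$ and $i\in I$.
- *Second kind:* a closed convex set $C$ such that $C\cap K(x,\lambda)\ne\emptyset$ and $C\cap A\subseteq P_i(x,\lambda)$ for all $x\in V\cap E(\lambda)$ and $i\in I$.

**Lemma 3.1** *Assume* (A1) *and* (A2). *Let $(V_j,I_j)$ be a finite, possibly empty, family of patches for $\lambda$. Suppose that, for each $x\in E(\lambda)\cap\bigcup_jV_j$,*

(i) *the sets $I_j$ with $x\in V_j$ have a common element;*

(ii) *$0$ is not in the convex hull of the vectors $d_j$ of the patches of the first kind with $x\in V_j$.*

*Then $S(\lambda)$ contains a point outside $\bigcup_jV_j$. In particular, $S(\lambda)\neq\emptyset$.*

*Proof* The compact set $E(\lambda)$ is nonempty by the Kakutani–Fan–Glicksberg theorem. Suppose that $S(\lambda)\subseteq\bigcup_jV_j$. By Lemma 2.1(a), each point of $E(\lambda)\setminus S(\lambda)$ lies in a patch of the second kind with $I=\{1,\dots,m\}$. Adding such patches preserves (i) and (ii). We may therefore assume that the finitely many $V_j$ cover $E(\lambda)$ and that each of them meets it.

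Let $(\varphi_j)$ be a continuous partition of unity on $E(\lambda)$ subordinate to this cover. Put $D_j(x)=\{d_j\}$ for a patch of the first kind, and $D_j(x)=(C_j\cap A_\lambda)-x$ for a patch of the second kind. The sets
$$G(x)=\sum_j\varphi_j(x)D_j(x),\qquad x\in E(\lambda),$$
are nonempty, compact and convex. Since $K(x,\lambda)$ is convex,
$$G(x)\cap(K(x,\lambda)-x)\ne\emptyset. \tag{1}$$

We claim that $0\notin G(x)$. Otherwise $x=\sum_j\varphi_j(x)y_j$ with $y_j\in x+D_j(x)$. For an index $i$ given by (i), all $y_j$ of positive weight lie in $R_i(x,\lambda)$. By (ii), one of them comes from a patch of the second kind, and hence lies in $P_i(x,\lambda)$. Then (A2)(iii) gives $x\in P_i(x,\lambda)$, contrary to (A2)(ii).

For $u\in X^*$, the function
$$\sigma(x,u)=\max_{G(x)}u=\sum_j\varphi_j(x)\max_{D_j(x)}u$$
is continuous in $x$. By strict separation and compactness, there are $u_1,\dots,u_s\in X^*$ with $\min_k\sigma(x,u_k)<0$ on $E(\lambda)$. Extend the functions $\psi_k(x)=\max\{0,-\sigma(x,u_k)\}$ continuously to $A_\lambda$ by Tietze's theorem, and set $u(x)=\sum_k\psi_k(x)u_k$. Then
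$$\langle u(x),g\rangle\le-\sum_k\psi_k(x)^2<0\qquad\text{for }x\in E(\lambda),\ g\in G(x). \tag{2}$$

By Berge's theorem, the map $x\mapsto\operatorname{argmin}_{y\in K(x,\lambda)}\langle u(x),y\rangle$ is usc on $A_\lambda$ with nonempty compact convex values. It has a fixed point $x$. Then $x\in E(\lambda)$ and $u(x)$ is nonnegative on $K(x,\lambda)-x$, which contradicts (1) and (2). □

The partition of unity and separation techniques above go back to Browder [4] and Shafer and Sonnenschein [18]. The use of nonstrict inequalities to locate a solution is related to the weak coercivity conditions in [15]. The next lemma will provide condition (i).

**Lemma 3.2** *Let a compact set $Z\subseteq X$ be the union of closed sets $Z_1,\dots,Z_m$. For $z\in Z$, put $I(z)=\{i\mid z\in Z_i\}$ and let $W_z$ be an open neighborhood of $z$. Then there are finitely many points $z_j\in Z$ and open sets $V_j\subseteq W_{z_j}$ covering $Z$ such that, for each $x\in\bigcup_jV_j$, the sets $I(z_j)$ with $x\in V_j$ have a common element.*

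*Proof* For $I\ne\emptyset$, the open set $O_I=\bigcup\{W_z\mid I(z)\supseteq I\}$ contains $\bigcap_{i\in I}Z_i$. There is a closed neighborhood $B$ of $0$ with
$$\bigcap_{i\in I}(Z_i+B)\subseteq O_I\quad\text{for all }I\neq\emptyset.$$
Indeed, otherwise for some $I$ there are nets $x_\alpha\notin O_I$ and $z_{i,\alpha}\in Z_i$, $i\in I$, with $x_\alpha-z_{i,\alpha}\to0$. By compactness, a subnet of $(x_\alpha)$ converges to a point of $\bigcap_{i\in I}Z_i\subseteq O_I$, which is impossible.

The sets $F_i=Z_i+B$ are closed. Put $J(x)=\{i\mid x\in F_i\}$. Each $a\in Z$ lies in $O_{J(a)}$, so there is $z(a)\in Z$ with $a\in W_{z(a)}$ and $I(z(a))\supseteq J(a)$. The set
$$V_a=\big(W_{z(a)}\cap(Z+\operatorname{int}B)\big)\setminus\bigcup_{i\notin J(a)}F_i$$
is an open neighborhood of $a$, and $\emptyset\ne J(x)\subseteq J(a)\subseteq I(z(a))$ for $x\in V_a$. Take a finite subcover of $Z$. Any element of $J(x)$ is then a common element as required. □

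**Theorem 3.1** *Assume* (A1) *and* (A2). *Let $U\subseteq X$ be open and $Z=S(\lambda_0)\setminus U$. Suppose that there is a continuous map $r:Z\to A$ such that, for each $z\in Z$,*

(i) *$r(z)\in K(z,\lambda_0)\setminus\{z\}$, and $f(r(z),w,\lambda_0)\in\Gamma(r(z),\lambda_0)$ for all $w\in[z,r(z)]$;*

(ii) *if $(z,r(z))$ is flat, then $f$ and $K$ are persistent at this pair.*

*Then $S(\lambda)\cap U\ne\emptyset$ for all $\lambda$ near $\lambda_0$.*

*Proof* If $Z=\emptyset$, apply Lemmas 2.1(b) and 3.1. Otherwise put $Z_i=\{z\in Z\mid r(z)\succeq_i z\}$ and $I(z)=\{i\mid z\in Z_i\}$. The sets $Z_i$ are closed by (A2)(i).

They also cover $Z$. If $z$ belonged to none of them, then for each $i$ there would be $w_i\in[z,r(z))$ with $w_i\in P_i(r(z),\lambda_0)$. By (A2)(ii) and (iii), $[w_i,r(z))\subseteq P_i(r(z),\lambda_0)$. The $w_i$ nearest to $r(z)$ would then lie in all these sets, contrary to (i).

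The map $v(z)=r(z)-z$ is continuous and nowhere zero on the compact set $Z$. Choose a convex neighborhood $B_0$ of $0$ with $0\notin v(z)+B_0$ for all $z\in Z$. By uniform continuity, there is a symmetric open neighborhood $B_1$ of $0$ such that
$$z,z'\in Z,\quad z'-z\in B_1+B_1\quad\Longrightarrow\quad v(z')\in v(z)+B_0. \tag{3}$$

For each $z\in Z$ we now find an open neighborhood $W_z\subseteq z+B_1$ of $z$ and a neighborhood $N_z$ of $\lambda_0$ such that $(W_z,I(z))$ is a patch for every $\lambda\in N_z$.

If $(z,r(z))$ is not flat, then $r(z)\in P_i(z,\lambda_0)$ for all $i\in I(z)$. Lemma 2.1(a) gives a patch of the second kind.

If $(z,r(z))$ is flat, take one $\tau$ valid for all the persistence conditions at this pair, and put $d=\tau v(z)$. For $(x,\lambda)$ near $(z,\lambda_0)$ with $x\in E(\lambda)$, we have $x+d\in K(x,\lambda)\subseteq A$. We also have $x+d\in R_i(x,\lambda)$ whenever the pair is $i$-flat. For the other $i\in I(z)$, we have $r(z)\in P_i(z,\lambda_0)$, and hence $z+d\in P_i(z,\lambda_0)$ by (A2)(ii) and (iii). After shrinking the neighborhoods, (A2)(i) gives $x+d\in P_i(x,\lambda)\subseteq R_i(x,\lambda)$. This is a patch of the first kind.

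Take $z_j$ and $V_j$ from Lemma 3.2. For $\lambda\in\bigcap_jN_{z_j}$, the patches $(V_j,I(z_j))$ satisfy (i) of Lemma 3.1. By (3), for each $x$ the vectors $v(z_j)$ with $x\in V_j$ lie in one convex set not containing $0$. Since each $d_j$ is a positive multiple of $v(z_j)$, condition (ii) of that lemma also holds.

Thus $S(\lambda)$ has a point outside $\bigcup_jV_j$. By upper semicontinuity, $S(\lambda)\subseteq U\cup\bigcup_jV_j$ for $\lambda$ near $\lambda_0$. That point therefore lies in $U$. □

## 4 Continuity of solution maps

**Theorem 4.1** *Assume* (A1), (A2) *and the following conditions:*

(a) *$S(\lambda_0)\subseteq K(x,\lambda_0)$ for each $x\in S(\lambda_0)$;*

(b) *$f$ and $K$ are persistent at each flat pair of points of $S(\lambda_0)$.*

*Then $S$ has nonempty compact values, and it is continuous and Hausdorff continuous at $\lambda_0$.*

*Proof* By Lemmas 2.1 and 3.1, the values are nonempty and compact, and $S$ is usc at $\lambda_0$. Let $U$ be an open set containing a point $x_0\in S(\lambda_0)$. For $z\in S(\lambda_0)\setminus U$, condition (a) gives $x_0\in K(z,\lambda_0)$ and $[z,x_0]\subseteq K(x_0,\lambda_0)$. Hence Theorem 3.1 applies with $r\equiv x_0$, and $S$ is lsc at $\lambda_0$.

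Given a neighborhood $B$ of $0$, take a symmetric open neighborhood $B'$ of $0$ with $B'+B'\subseteq B$. Cover $S(\lambda_0)$ by finitely many sets $x_k+B'$ with $x_k\in S(\lambda_0)$. For $\lambda$ near $\lambda_0$, these sets cover $S(\lambda)$ and each of them meets it. This gives both inclusions of Hausdorff continuity. □

*Remark 4.1* Under the hypotheses of Theorem 4.1 or 4.2 of [3], $S(\lambda_0)$ is a singleton, so (a) and (b) hold trivially. Within (A1) and (A2), Theorem 4.1 therefore contains both results. Condition (a) also holds whenever $K(\cdot,\lambda_0)$ is constant, however the perturbed constraints depend on $x$. The results of [3] do not need (A1) and (A2) in full, because solvability is assumed there. Example 4.1 shows that solvability cannot replace convexity once uniqueness is dropped.

*Remark 4.2* For weak vector problems ordered by $\mathbb R^m_+$, persistence is checked on each component separately. Now let $\Gamma=Y\setminus(-\operatorname{int}C)$ for a closed convex cone $C\neq Y$ with nonempty interior, and let $f$ be continuous, $C$-convex in $y$ and zero for $y=x$. By separation, $S$ is the union of the solution maps for the scalar functions $\xi\circ f$, $\xi\in C^*\setminus\{0\}$. So $S$ is lsc if Theorem 4.1 applies to each of them. This is the scalarization method of [7,8,11], but the scalar problems may now have many solutions.

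In the next two examples, $\Lambda=[0,1]$, $\lambda_0=0$ and $\Gamma=\mathbb R_+$.

*Example 4.1* Let $K\equiv A=[-1,1]^2$ and $f(x,y,\lambda)=-(|x_1|+\lambda|x_2|)\,|y_1-x_1|$. Then $S(0)=\{0\}\times[-1,1]$, while $S(\lambda)=\{(0,0)\}$ for $\lambda>0$. Since $f$ vanishes when $y_1=x_1$, every assumption of Theorem 4.1 except (A2)(iii) holds. All the problems are solvable, but $S$ is not lsc at $0$.

*Example 4.2* Let $A=[0,1]$, $K(x,\lambda)=\{(1-\lambda)x^2\}$ and $f(x,y,\lambda)=y-x$. There are no flat pairs, and only (a) fails. Here $S(0)=\{0,1\}$, while $S(\lambda)=\{0\}$ for $\lambda>0$.

We next show that each persistence condition is necessary for continuity over a class of problems. Necessity for a single problem is not claimed. In both theorems, $f$ and $K$ carry separate parameters, and $S$ is regarded as a map of the pair. The second parameter $\mu$ ranges over an arbitrary topological space with reference point $\mu_0$.

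For $m=1$, recall from [3] that $f(\cdot,\cdot,\lambda)$ is *$\Gamma(\cdot,\lambda)$-pseudomonotone* if, for $x\ne y$, the relation $f(x,y,\lambda)\in\Gamma(x,\lambda)$ implies $x\in R(y,\lambda)$.

**Theorem 4.2** *Let $m=1$, let $A$ be open and let* (A2) *hold. Assume that $f(\cdot,\cdot,\lambda)$ is $\Gamma(\cdot,\lambda)$-pseudomonotone for every $\lambda$. The following are equivalent.*

(i) *$f$ is persistent.*

(ii) *$S$ is continuous at $(\lambda_0,\mu_0)$ for every persistent map $K(x,\mu)$ satisfying* (A1) *with $K(\cdot,\mu_0)$ constant.*

(iii) *For all $x\neq y$ in $A$, the solution map for the constraints $K(\mu)=[x,y]+\mu$, with $\mu\in X$ near $0$, is lsc at $(\lambda_0,0)$.*

*Proof* Theorem 4.1 gives (i) ⇒ (ii).

For (ii) ⇒ (iii), note that the map $K$ in (iii) satisfies (A1). It is also persistent. Indeed, let $a\neq b$ lie in $[x,y]$, and let $a'\in K(\mu)$ with $(a',\mu)$ near $(a,0)$. The point $a'-\mu+(b-a)/2$ lies on the line through $x$ and $y$, close to the relative interior point $(a+b)/2$ of $[x,y]$. Hence it lies in $[x,y]$.

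For (iii) ⇒ (i), let $(x,y)$ be flat. Then $y$ solves the problem on $[x,y]$ at $\lambda_0$. Apply (iii) with $\mu=x'-x$. For $(x',\lambda)$ near $(x,\lambda_0)$, the problem on $[x',x'+y-x]$ has a solution $y'=x'+s(y-x)$ with $s>1/2$.

Let $w=x'+t(y-x)$ with $0<t\le1/2$. Since $f(y',w,\lambda)\in\Gamma(y',\lambda)$, pseudomonotonicity gives $y'\in R(w,\lambda)$. If $x'\in P(w,\lambda)$, then (A2)(iii) gives $w\in P(w,\lambda)$, which is impossible. Thus $f(w,x',\lambda)\in\Gamma(w,\lambda)$, and pseudomonotonicity yields $w\in R(x',\lambda)$. □

**Theorem 4.3** *Let $A=X$ be a Hilbert space and $\Gamma=\mathbb R_+$. Let $K=K(\lambda)$ be independent of $x$ and satisfy* (A1). *Then $K$ is persistent if and only if $S$ is continuous at $(\lambda_0,\mu_0)$ for every persistent real function $f(x,y,\mu)$ satisfying* (A2).

*Proof* If $K$ is persistent, Theorem 4.1 applies. Conversely, let $x\ne y$ lie in $K(\lambda_0)$, and let $\Pi$ be the orthogonal projection onto $(y-x)^\perp$. For $\mu\in X$, with $\mu_0=x$, put
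$$f(a,b,\mu)=\langle\Pi(a-\mu),b-a\rangle .$$
This function satisfies (A2). If $(a,b)$ is flat, then $0\le f(a,b,\mu_0)+f(b,a,\mu_0)=-\|\Pi(b-a)\|^2$. Hence $f(a',a'+t(b-a),\mu)=0$ for all $a',t,\mu$, and $f$ is persistent.

For $\mu\in K(\lambda)$, testing with $b=\mu$ shows that $S(\lambda,\mu)=K(\lambda)\cap(\mu+\mathbb R(y-x))$. In particular, $y\in S(\lambda_0,x)$. By lower semicontinuity, whenever $(\lambda,\mu)$ is near $(\lambda_0,x)$ and $\mu\in K(\lambda)$, there is $s>1/2$ with $\mu+s(y-x)\in K(\lambda)$. Convexity gives persistence with $\tau=1/2$. □

## 5 Particular cases

### 5.1 Quasivariational inequalities

Let $X=\mathbb R^n$ and let $T:A\times\Lambda\to\mathbb R^n$ be continuous. Consider

(QVI) Find $\bar x\in K(\bar x,\lambda)$ such that $\langle T(\bar x,\lambda),y-\bar x\rangle\ge0$ for all $y\in K(\bar x,\lambda)$.

Here $\Gamma=\mathbb R_+$ and $f(x,y,\lambda)=\langle T(x,\lambda),y-x\rangle$, so (A2) holds.

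**Definition 5.1** $T$ is *persistently pseudomonotone at $\lambda_0$* if, for all $x,y\in A$,
$$\langle T(y,\lambda_0),x-y\rangle\ge0\ \Longrightarrow\ \langle T(x',\lambda),x-y\rangle\ge0\ \text{ for all }(x',\lambda)\text{ near }(x,\lambda_0). \tag{4}$$
It is *persistently monotone at $\lambda_0$* if, for all $x,y\in A$, one has $\langle T(x',\lambda)-T(y,\lambda_0),x-y\rangle\ge0$ for all $(x',\lambda)$ near $(x,\lambda_0)$.

Persistent monotonicity implies (4), and (4) implies that $f$ is persistent. If $A$ is open, persistence of $f$ also implies (4). Indeed, under the premise of (4) with $x\neq y$, either $\langle T(x,\lambda_0),x-y\rangle>0$ and continuity applies, or $(x,y)$ is flat.

For a matrix $B$ with $n$ columns, put
$$K_B(b)=\{y\in\mathbb R^n\mid By\le b\},\qquad D_B=\{b\mid\emptyset\ne K_B(b)\subseteq A\}.$$
By Hoffman's theorem [14], $K_B$ is Lipschitz on $D_B$ in the Hausdorff distance. Let $S_B(b,\lambda)$ be the solution set of the variational inequality for $T(\cdot,\lambda)$ over $K_B(b)$. No monotonicity is assumed in the next theorem.

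**Theorem 5.1** *Let $A$ be open and convex, and let $T$ be continuous. The following are equivalent.*

(i) *$T$ is persistently pseudomonotone at every $\lambda\in\Lambda$.*

(ii) *$S_B$ is continuous on $D_B\times\Lambda$ for every $B$ whose polyhedra $K_B(b)$ are bounded.*

(iii) *$S_B$ is lsc on $D_B\times\Lambda$ for every $B$.*

*Proof* Lemma 2.2 and Theorem 4.1 give (i) ⇒ (ii).

For (ii) ⇒ (iii), let $x_0\in S_B(b_0,\lambda_0)$, and let $Q$ be an arbitrarily small closed cube centered at $x_0$. By Hoffman's theorem, $K_B(b)\cap Q\neq\emptyset$ for $b\in D_B$ near $b_0$. Apply (ii) to these bounded polyhedra. For $(b,\lambda)$ near $(b_0,\lambda_0)$, the problem over $K_B(b)\cap Q$ has a solution in $\operatorname{int}Q$. By convexity, this point solves the problem over $K_B(b)$.

For (iii) ⇒ (i), let $x\ne y$ lie in $A$ and put $v=x-y$. All segments in $A$ parallel to $v$ have the form $K_B(b)$ for one matrix $B$, with $b$ depending continuously on the endpoints.

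Suppose that $g(t)=\langle T(y+tv,\lambda),v\rangle$ satisfies $g(0)\ge0>g(1)$, and let $t_0$ be its largest zero in $[0,1)$. Then $y+t_0v$ solves the problem on $[y+t_0v,x]$. For $t_0<s<1$, however, the only solution on $[y+sv,x]$ is $x$. This contradicts (iii).

Hence every $T(\cdot,\lambda)$ is pseudomonotone. Theorem 4.2, applied at each parameter, now gives (i). □

An operator $T$ is *paramonotone* if it is monotone and $\langle T(x)-T(y),x-y\rangle=0$ implies $T(x)=T(y)$. The next lemma supplies a large class satisfying Definition 5.1.

**Lemma 5.2** *Let $T(x,\lambda)=q+\sum_{k=1}^pL_k^\top G_k(L_kx,\lambda)$, with $q\in\mathbb R^n$, matrices $L_k$ and continuous maps $G_k$. Suppose that, for each $k$, either $G_k(\cdot,\lambda_0)$ is strictly monotone, or $G_k$ is a nondecreasing function of one real variable and does not depend on $\lambda$. Then $T$ is persistently monotone at $\lambda_0$, and $T(\cdot,\lambda_0)$ is paramonotone.*

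*Proof* We have
$$\langle T(x',\lambda)-T(y,\lambda_0),x-y\rangle=\sum_k\langle G_k(L_kx',\lambda)-G_k(L_ky,\lambda_0),L_kx-L_ky\rangle .$$
Terms with $L_kx=L_ky$ vanish. Every other term is nonnegative near $(x,\lambda_0)$. In the strictly monotone case this follows from continuity. In the scalar case it holds because $L_kx'$ and $L_kx$ lie on the same side of $L_ky$.

If the sum vanishes at $(x',\lambda)=(x,\lambda_0)$, so does every term. Then $G_k(L_kx,\lambda_0)=G_k(L_ky,\lambda_0)$ for all $k$. □

**Corollary 5.3** *Let $T:\mathbb R^n\to\mathbb R^n$ be continuous and piecewise affine. The solution maps $b\mapsto S_B(b)$ of $T+q$ are lsc for all $q$ and $B$ if and only if $T$ is paramonotone. In that case they are Lipschitz on $D_B$ in the Hausdorff distance whenever the polyhedra are bounded.*

*Proof* Taking $q=-T(y)$ in (4), we see that all operators $T+q$ are persistently pseudomonotone exactly when $T$ is persistently monotone. By Theorem 5.1, it suffices to show that this property is equivalent to paramonotonicity. Both properties imply monotonicity. So we need only consider pairs with $v=x-y\ne0$ and $\langle T(x),v\rangle=\langle T(y),v\rangle=:c$.

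Let $T$ be persistently monotone, and let $w$ lie strictly between $x$ and $y$. Applying the definition to $(w,y)$ and $(w,x)$ shows that $\langle T(\cdot),v\rangle=c$ near $w$. For any $h$ and small $\varepsilon>0$,
$$0\le\langle T(w+\varepsilon h)-T(y),w+\varepsilon h-y\rangle=\varepsilon\langle T(w+\varepsilon h)-T(y),h\rangle .$$
Hence $T(w)=T(y)$, and continuity gives $T(x)=T(y)$.

Conversely, let $T$ be paramonotone, so that it is constant on $[x,y]$. Cover $\mathbb R^n$ by finitely many $n$-dimensional polyhedra on which $T$ is affine. Choose $w$ strictly between $x$ and $y$ which is not an endpoint of any of their intersections with $[x,y]$.

On each piece containing $w$, the linear part $M$ of $T$ is positive semidefinite and $Mv=0$. Thus $(M+M^\top)v=0$, and so $M^\top v=0$. These pieces form a neighborhood of $w$ on which $\langle T(\cdot),v\rangle=c$. For $x'$ near $x$, monotonicity gives $\langle T(x'),v\rangle\ge\langle T(x'-x+w),v\rangle=c$, as required.

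Finally, the Karush–Kuhn–Tucker conditions show that the graph of $S_B$ is a finite union of polyhedra. Such a map is Lipschitz on any convex subset of its domain on which it is lsc [10, Sect. 3D]. For bounded polyhedra, the domain is the convex set $D_B$. □

*Remark 5.1* A linear map is paramonotone exactly when it is cocoercive. Thus Corollary 5.3 carries the criterion of [17] from monotone affine operators to all continuous piecewise affine ones.

Theorem 3.1 also covers problems whose solutions are not feasible for one another.

**Corollary 5.4** *Let $A$ be compact and $K(x,\lambda)=K_B(\beta(x,\lambda))$, where $\beta:A\times\Lambda\to D_B$ is continuous. Let $T$ be persistently pseudomonotone at $\lambda_0$, and put $\Sigma(z)=S_B(\beta(z,\lambda_0),\lambda_0)$. If*
$$\operatorname{dist}(x,\Sigma(z))<\|x-z\|\quad\text{for all distinct }x,z\in S(\lambda_0),$$
*in the Euclidean norm, then the solution map of* (QVI) *is continuous at $\lambda_0$.*

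*Proof* By Theorem 4.1, with $z$ as the parameter, $\Sigma$ is continuous with nonempty compact values. These values are convex, being solution sets of continuous pseudomonotone variational inequalities.

Fix $x_0\in S(\lambda_0)$, and let $r(z)$ be the point of $\Sigma(z)$ nearest to $x_0$. By Berge's theorem, $r$ is continuous. For $z\in S(\lambda_0)\setminus\{x_0\}$, we have $r(z)\neq z$ and $[z,r(z)]\subseteq K(z,\lambda_0)$. Hence Theorem 3.1 applies to every open $U\ni x_0$. Lemma 2.1(b) completes the proof. □

The distance condition holds, for instance, when $\Sigma$ is a contraction in the Hausdorff distance. For $\lambda\ne\lambda_0$, no Lipschitz condition is imposed on the data.

### 5.2 Traffic network problems

Consider the model of [3, Sect. 5.2], with $n$ paths and $l$ origin–destination pairs. Let $\phi$ be the pair–path incidence matrix, and let $A=\{F\in\mathbb R^n\mid\gamma\le F\le\kappa\}$, with $\gamma\ge0$, express the capacity restrictions. The path costs $T(H,\lambda)$ and the demands $g(H,\lambda)$ are continuous. We assume that the sets
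$$K(H,\lambda)=\{F\in A\mid\phi F=g(H,\lambda)\}$$
are nonempty. The equilibrium flows are the solutions of (QVI) [3, Lemma 5.2].

**Corollary 5.5** *The equilibrium map $S$ is continuous and Hausdorff continuous at $\lambda_0$ in each of the following cases.*

(a) *$T$ is persistently pseudomonotone at $\lambda_0$, and $g(\cdot,\lambda_0)$ is constant on $S(\lambda_0)$.*

(b) *$T$ is as in Lemma 5.2, $\gamma=0$, the upper capacities exceed all demands, and $g(H,\lambda_0)=\delta(\pi(H))$. Here $-\delta$ is monotone, and $\pi_j(H)$ is the least of the costs $T_s(H,\lambda_0)$ over the paths $s$ of pair $j$.*

*Proof* Case (a) follows from Lemma 2.2 and Theorem 4.1.

In case (b), only cheapest paths carry flow at an equilibrium $H$. Thus $T(H,\lambda_0)-\phi^\top\pi(H)$ is nonnegative and orthogonal to $H$. For $H,H'\in S(\lambda_0)$, it follows that
$$\langle T(H,\lambda_0)-T(H',\lambda_0),H-H'\rangle\le\langle\pi(H)-\pi(H'),\delta(\pi(H))-\delta(\pi(H'))\rangle\le0 .$$
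Paramonotonicity gives $T(H,\lambda_0)=T(H',\lambda_0)$. So the two demand vectors coincide, and (a) applies. □

*Example 5.1* Take two parallel links with $A=[0,2]^2$ and costs $T_s(H)=1+\max\{H_s-3/4,0\}$. Let the demand be $1+\lambda h(H)$, where $\lambda\in[0,1]$ and $h:A\to[0,1]$ is any continuous function. Then $S(0)=\{(t,1-t)\mid1/4\le t\le3/4\}$, and $S$ is continuous at $0$ by Corollary 5.5(a). Theorems 3.1, 4.1 and 4.2 of [3] do not apply.

*Remark 5.2* Corollaries 5.6 and 5.7 of [3] force a unique path flow. Continuity of the set of path flows is known for strictly monotone link costs [16], and for affine costs with one origin–destination pair [19]. Corollary 5.5 allows nonlinear costs with flat pieces, asymmetric interactions and flow-dependent demands.

In particular, take continuous nondecreasing link costs, let the parameter be the demand vector in $\mathbb R^l_+$, and choose $\gamma=0$ and locally nonbinding upper capacities. By Lemma 5.2 and Corollary 5.5(a), $S$ is continuous on $\mathbb R^l_+$ with nonempty compact convex values. By Berge's theorem, the equilibrium of least Euclidean norm and its link loads depend continuously on the demand. This answers affirmatively the question on continuous selections in [9, Remark 2].
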